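# BACKWARD COUPLING OF HARRIS CHAINS WITH NONATOMIC TRANSITIONS: EXISTENCE, AND OPTIMAL RATES IN CODIMENSION ONE

Claude

*Autonomous unpublished manuscript*

We ask when a Markov chain can be written as a recursion, driven by independent noise, whose backward iterates converge. Consider an ergodic Harris chain with nonatomic transition laws, and allow the update functions to depend on time. We show that convergence in probability can be achieved if and only if two independently started stationary copies can be brought arbitrarily close by co-adapted couplings.

We then treat uniformly ergodic chains on a compact manifold whose transition laws are smooth measures on hypersurfaces and satisfy a separation condition. An explicit exponent λ of the kernel is the optimal rate of backward convergence when λ < 0. When λ > 0, no choice of update functions converges. If noise of size σ is added, the least expected time to exact coalescence is asymptotic to log(1/σ)/|λ| in the first case, and is at least a power of 1/σ in the second. Both cases occur for analytic chains on the torus.

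*Key words and phrases.* Coupling from the past, Harris chains, stochastic recursive sequences, co-adapted couplings, standard filtrations, Lyapunov exponents.

## 1. Introduction.

The algorithm of Propp and Wilson [17] samples the invariant measure π of a Markov chain by composing independent random maps backward in time. Murdoch and Green [16] carried it to continuous spaces under a one-step minorization of the whole space. Corcoran and Tweedie [5] treated Harris chains with a one-step minorization on a small set. When paths approach each other without meeting, the same scheme gives samples to any desired accuracy, as in Møller [15].

The success of the method depends on the maps, and a given kernel has many representations by random maps. One would like to know whether any of them works, and how fast the best one can be. Foss and Tweedie [10] linked coalescence of all paths to uniform ergodicity. However, as noted in [9], sufficiency there refers to maps representing a power Pᵐ of the kernel, and says nothing about maps that make one step of the chain. In this paper we address both questions without assuming a one-step minorization.

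Our first result, Theorem 3.4, is a necessary and sufficient condition when the transition laws have no atoms. Backward iterates converge in probability for some sequence of update functions, possibly time dependent, exactly when *two* copies of the chain can be steered close together without anticipation. The difficulty is that such a coupling may use the positions of both copies, whereas an update function sees only the state it is updating. We overcome this by writing the steering instructions into the state, under a random mask which keeps the transition law exact.

This result belongs to the representation problem of Rosenblatt [19]. The coupling condition is a form of the criterion for standardness due to Vershik [20] and Émery and Schachermayer [8]. Their theory produces innovations, but the updates may then depend on the whole past. Janvresse, Laurent and de la Rue [11] observed that convergence of the Propp–Wilson scheme implies standardness, and proved the converse for real monotone chains. We obtain the converse for all stationary chains with nonatomic transitions, with no order structure. For the question whether a *given* recursion converges, see [2, 6].

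Our second group of results evaluates the criterion, and finds the optimal rate, for a class of smooth uniformly ergodic chains whose noise has one dimension fewer than the state space (Theorems 4.1 and 4.2). Doukhan and Truquet [7] recently showed that a positive Lyapunov exponent can spoil the natural representation of an ergodic autoregression, although splitting repairs their examples. Our exponent depends only on the kernel, and when it is positive every one-step representation fails. The closest earlier obstruction of this kind that we know is Tsirelson's inhomogeneous chain over finite fields, described in [4]. Its even terms are independent, and yet its filtration is not standard.

Section 2 fixes the framework and Section 3 proves the general criterion. Section 4 treats hypersurface chains. In Section 5 we exhibit an analytic, uniformly ergodic chain on the torus which cannot be coupled from the past by one-step updates, even approximately.

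## 2. Update functions and co-adapted pairs.

Let P be a transition kernel with invariant probability π on a compact metric space (𝖷, d). Every standard Borel space can be metrized in this way. We call the chain an *ergodic Harris chain* if ‖Pⁿ(x,·) − π‖ → 0 in total variation for every x. It is *uniformly ergodic* if this convergence is uniform in x. By Theorem 16.0.2 of [14], uniform convergence is automatically geometric, and is equivalent to

$$P^m(x,\cdot)\ge \varepsilon\varphi(\cdot),\qquad x\in\mathsf X, \tag{1}$$

for some m, some ε > 0 and some probability φ. A bound of this form then holds for every larger m.

An *update function* is a measurable f such that f(x, ξ) ∼ P(x,·) for every x, when ξ is uniform on [0,1]. Any other standard Borel noise can be generated from ξ. Given update functions f₁, f₂, … and independent uniform variables ξ₋₁, ξ₋₂, …, the *backward iterates* are

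$$\Phi_n=f_1(\cdot,\xi_{-1})\circ\cdots\circ f_n(\cdot,\xi_{-n}).$$

The scheme is *homogeneous* if all the fₙ are equal. As in [5, 10], the vertical backward coupling time, and the minimal backward coupling time from a fixed point x₀, are

$$T=\min\{n:\Phi_n\text{ is constant}\},\qquad \nu=\min\{n:\Phi_m(x_0)=\Phi_n(x_0)\text{ for all }m\ge n\}.$$

Clearly ν ≤ T. We complete all probability spaces, so that T and the diameters of images are measurable.

By Kolmogorov's theorem there is also a *stationary solution*

$$X_{-n+1}=f_n(X_{-n},\xi_{-n}),\qquad n\ge1, \tag{2}$$

in which X₋ₙ has law π and is independent of ξ₋ₙ, …, ξ₋₁. It need not be a function of the noise.

An adapted process X is a *P-chain* for a filtration (ℱₖ) if the law of Xₖ₊₁ given ℱₖ is P(Xₖ,·). A *co-adapted pair* consists of two P-chains for the same filtration. Two paths driven by the same update functions and noise form such a pair. An estimate valid for all pairs with deterministic starting points also holds conditionally on ℱₖ, as one sees by taking regular conditional laws.

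Finally, the filtration of the stationary chain is *standard* if some version of (Xₖ)ₖ≤₀ is a P-chain for a filtration generated by independent random variables; see [11], Definition 1.1.

## 3. An algorithm for chains with nonatomic transitions.

Throughout this section P(x,·) has no atoms for any x, and we scale the metric so that d ≤ 1. Our hypothesis on pairs is the following.

**(C)** For every ε > 0 there are n ≥ 1 and a co-adapted pair, with X₀ and X′₀ independent and distributed as π, such that E d(Xₙ, X′ₙ) < ε.

Identify 𝖷 with [0,1] by a Borel isomorphism, and let Q(x,·) be the quantile function of P(x,·). For any P-chain, the variable Uⱼ = P(Xⱼ₋₁, [0, Xⱼ]) is uniform and independent of ℱⱼ₋₁. Moreover Xⱼ = Q(Xⱼ₋₁, Uⱼ) almost surely.

### 3.1. *Instructions and labels.*

Write [k] = {1, …, k}, and let Γₘ be the automorphism group of the rooted k-ary tree of depth m, acting on words in [k]ᵐ. The group Γ₀ is trivial. An element g of Γₘ acts on a word with first letter b by

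$$g(bw)=g(b)\,g|_b(w),$$

where b ↦ g(b) is a permutation of [k] and $g|_b\in\Gamma_{m-1}$. The use of these groups to describe co-adapted couplings is due to Vershik [20].

**LEMMA 3.1.** *Let ε and n be as in (C). There are k, a point x⁎, and measurable maps Ψ: 𝖷 × [k]ⁿ → 𝖷 and x ↦ Sₓ ∈ Γₙ with the following properties. For the stationary chain,*

$$\mathsf E\,d\big(X_n,\Psi(X_0,\lceil kU_1\rceil\cdots\lceil kU_n\rceil)\big)<\varepsilon. \tag{3}$$

*For a uniform word c independent of X₀ ∼ π,*

$$\mathsf E\,d\big(\Psi(X_0,S_{X_0}c),\Psi(x_*,c)\big)\le3\varepsilon. \tag{4}$$

PROOF. The variable Xₙ is a function of X₀, U₁, …, Uₙ. It is therefore a limit in probability of functions of X₀ and finitely many binary digits of the Uⱼ. This gives (3), with k a power of two.

Fix x and x′. On pairs of words of length n put Dₙ(w, w′) = d(Ψ(x,w), Ψ(x′,w′)). For shorter words define

$$D_{j-1}(w,w')=\min_{\kappa}\frac1k\sum_{b\in[k]}D_j(w\kappa(b),w'b),$$

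where κ ranges over the permutations of [k]. The minimizing permutations assemble into an element S of Γₙ with E Dₙ(Sc, c) = D₀. Here D₀ = D₀(x, x′) is the value at the pair of empty words.

Now take the pair in (C), with letters ⌈kUⱼ⌉ and ⌈kU′ⱼ⌉. Given ℱⱼ₋₁, each of these letters is uniform. By Birkhoff's theorem on doubly stochastic matrices, their joint law is a mixture of permutations. Hence Dⱼ, evaluated along the two words with (x, x′) = (X₀, X′₀), is a submartingale. It follows from (3) and (C) that E D₀(X₀, X′₀) ≤ 3ε.

Since X₀ and X′₀ are independent, some x⁎ satisfies E D₀(X₀, x⁎) ≤ 3ε. Let Sₓ be the first optimal automorphism for (x, x⁎) in a fixed enumeration of Γₙ. □

Thus Sₓ is a list of instructions which takes the path from x close to a common endpoint. After one step, however, the update function no longer knows x. The next lemma lets us store information in the new state, provided that the information is uniformly distributed.

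**LEMMA 3.2.** *Let Γ be a finite set and η > 0, and let (a, g, w) be uniform on [k] × Γ × [0,1]. There are measurable functions ℓ: 𝖷 → Γ and u such that u(x, a, g, w) is uniform on [0,1] for every x. Moreover, if X ∼ π is independent of (a, g, w) and U = u(X, a, g, w), then*

$$\mathsf P\big(\lceil kU\rceil=a,\ \ell(Q(X,U))=g\big)\ge1-\eta .$$

PROOF. Cut 𝖷 = [0,1] into 2ᵐ equal intervals, and give ℓ independent uniform values on them. Let U be uniform. For fixed x and a, the law μ of Q(x, U) given ⌈kU⌉ = a is nonatomic. The random mass μ(ℓ = g) has mean 1/|Γ|. Its variance is at most the largest μ-measure of one of the intervals, which tends to zero as m → ∞.

By bounded convergence, there is therefore a deterministic ℓ with the following property. The total variation distance from the law of (⌈kU⌉, ℓ(Q(x,U))) to the uniform law on [k] × Γ has π-average at most η.

For each x, use part of the randomness in w to pass from (a, g) to a pair with the former law, by the usual maximal coupling on a finite set. Use the rest to draw U conditionally on that pair. Both operations can be carried out measurably in x. □

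### 3.2. *Relaying the instructions.*

For j = 1, …, n, take ℓⱼ and uⱼ from Lemma 3.2, with Γ = Γₙ₋ⱼ and η = ε/n. Put ℓ₀(x) = Sₓ. We mask the instructions by a common uniform group element, a device familiar in cryptography from Kilian [12].

**RELAY ALGORITHM.** *At step j = 1, …, n:*

1. *Draw independent uniform variables bⱼ ∈ [k], rⱼ ∈ Γₙ₋ⱼ and wⱼ ∈ [0,1], shared by all states.*
2. *At the state x, read g = ℓⱼ₋₁(x), and compute* $a_j=g(b_j)$ *and* $g_j=g|_{b_j}\circ r_j$.
3. *Put Uⱼ = uⱼ(x, aⱼ, gⱼ, wⱼ), and move to Q(x, Uⱼ).*

**PROPOSITION 3.3.** *Each step of the relay algorithm is an update function for P. If two paths start from points of law π, independent of the noise, then E d(Xₙ, X′ₙ) ≤ 10ε.*

PROOF. Whatever the value of g, the triple (aⱼ, gⱼ, wⱼ) is uniform. Hence Uⱼ is uniform for every x, which proves the first assertion. It also shows that (3) applies to a path of the algorithm started from π.

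Along that path each state has law π. So, with probability at least 1 − ε, we have ⌈kUⱼ⌉ = aⱼ and ℓⱼ(Xⱼ) = gⱼ for all j. Call this event E, and put $g_0=S_{X_0}$.

Let cₙ be the empty word, and define words backward by cⱼ₋₁ = bⱼ rⱼ(cⱼ). The word c₀ is uniform and depends only on the shared noise. On E,

$$g_{j-1}(c_{j-1})=g_{j-1}(b_j)\;g_{j-1}|_{b_j}(r_jc_j)=a_j\,g_j(c_j),$$

and therefore $a_1\cdots a_n=S_{X_0}c_0$. From (3), (4) and the bound on the probability of E we get

$$\mathsf E\,d(X_n,\Psi(x_*,c_0))\le5\varepsilon.$$

The same holds for X′ₙ, with the same word c₀. □

### 3.3. *The criterion.*

**THEOREM 3.4.** *Suppose that P has an invariant probability π and that every P(x,·) is nonatomic. The following are equivalent:*

(a) *Condition (C) holds.*

(b) *For some update functions f₁, f₂, …, each X₋ₖ in (2) is almost surely a function of (ξ₋ₙ: n > k).*

(c) *The filtration of the stationary chain is standard.*

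*For an ergodic Harris chain, these are also equivalent to each of the following:*

(d) *For some update functions f₁, f₂, …, there is a variable Y ∼ π such that Φₙ(x) → Y in probability for every x.*

(e) *For some update functions f₁, f₂, … and some x₀, the sequence Φₙ(x₀) converges in probability.*

PROOF. Assume (a). We place relay blocks one before another, the jth running from time −Nⱼ to time −Nⱼ₋₁, where N₀ = 0.

Suppose that j − 1 blocks have been chosen. Associate with x the random path that starts from x at time −Nⱼ₋₁. This is a measurable map into the separable space of random paths, metrized by the expected maximal distance. By Lusin's theorem, it is uniformly continuous on a compact set of π-measure as close to one as we wish.

Proposition 3.3 therefore lets us choose the jth block with the following property. Two paths started independently from π at time −Nⱼ have expected maximal distance at most 2⁻ʲ over the times −Nⱼ₋₁, …, 0. By Fubini's theorem, the same bound holds when the second starting point is replaced by a suitable constant xⱼ.

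Take the first path to be the stationary solution. The second is a function of the noise, and letting j → ∞ proves (b).

For an ergodic Harris chain the same construction gives (d). We have shown that

$$\int\pi(dy)\,\mathsf E\,d(\Phi_{N_j}(y),\Phi_{N_j}(x_j))=\mathsf E\,d(X_0,\Phi_{N_j}(x_j))\le2^{-j}.$$

Start a path from x at time −n. Its position at time −Nⱼ is independent of the later noise, and its law tends to π in total variation as n → ∞. Hence lim sup E d(Φₙ(x), X₀) ≤ 2¹⁻ʲ for every j.

It is immediate that (b) implies (c) and that (d) implies (e).

The implication from (c) to (a) is the usual argument of [8]. Construct X′ from the same independent variables as X, after resampling those with index at most −n. The pair is co-adapted, and X₋ₙ and X′₋ₙ are independent. Since X₀ can be approximated in probability by functions of finitely many of the variables, E d(X₀, X′₀) → 0 as n → ∞.

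Finally assume (e), with limit Y. By convergence in total variation,

$$\int\pi(dy)\,\mathsf E\,d(\Phi_n(y),\Phi_n(x_0))=\lim_{m\to\infty}\mathsf E\,d(\Phi_m(x_0),\Phi_n(x_0))=\mathsf E\,d(Y,\Phi_n(x_0)).$$

The right side tends to zero, and (a) follows from the triangle inequality. □

## 4. Optimal algorithms for hypersurface chains.

### 4.1. *An exponent of the kernel.*

Let M ⊂ ℝᴺ be a compact connected smooth manifold without boundary, of dimension at least two. Let Z ⊂ M × M be a compact smooth hypersurface without boundary, on which (x, y) ↦ x is a submersion onto M. The fibers Zₓ = {y: (x,y) ∈ Z} are then hypersurfaces of M.

We call P a *hypersurface kernel* if P(x,·) has density q(x,·) with respect to surface measure on Zₓ, where q is smooth and positive on Z. We call it *separated* if, for some C and α > 0,

$$P\big(x,\{y:\operatorname{dist}(y,Z_{x'})\le t|x-x'|\}\big)\le Ct^\alpha,\qquad x\ne x',\ t>0. \tag{5}$$

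Proposition 5.1 gives a simple sufficient condition for this in the analytic case. **Throughout Section 4, P is a separated, uniformly ergodic hypersurface kernel.** Constants C and c may change from line to line.

For z = (x,y) ∈ Z, let $(a_z,b_z)\in T_xM\times T_yM$ be a unit normal to Z, with its sign chosen measurably. Thus

$$(v,w)\in T_zZ\iff\langle a_z,v\rangle+\langle b_z,w\rangle=0. \tag{6}$$

The submersion property and compactness give $|b_z|\ge b_0>0$. For unit vectors v ∈ TₓM we have

$$P\big(x,\{y:|\langle a_{x,y},v\rangle|<t\}\big)\le Ct^\alpha. \tag{7}$$

To see this, fix a curve x(τ) through x with velocity v. If y is in the set in (7), the curve lifts to a curve in Z through (x,y) with velocity (v,w), where |w| < t/b₀. Hence $\operatorname{dist}(y,Z_{x(\tau)})\le (t/b_0)|x(\tau)-x|$ for all small τ. Now (5) and Fatou's lemma give (7).

For v ≠ 0 and z = (x,y), define

$$h(x,v)=\int\log|\langle a_{x,y},v\rangle|\,P(x,dy),\qquad g(z)=\inf\{h(y,v):v\in T_yM,\ \langle b_z,v\rangle=1\}.$$

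By (7), the function h(x,v) − log|v| is bounded and continuous. Consequently g is bounded and measurable, and vectors that nearly attain the infimum have bounded length. The *exponent of P* is

$$\lambda=\int\pi(dx)\int P(x,dy)\,g(x,y). \tag{8}$$

The idea is that the kernel prescribes only the normal component of the displacement between two nearby paths. A coupling may choose the other components, but must do so before the next step is known, and g records the best choice. A similar optimization defines the control capacity of a scalar linear system in Ranade and Sahai [18].

**THEOREM 4.1.**

(i) *If λ < γ < 0, there is a homogeneous scheme such that*

$$\mathsf P\big(\operatorname{diam}\Phi_n(M)>e^{\gamma n}\big)\le Ce^{-cn},\qquad n\ge1,$$

*for some c > 0. In particular, Φₙ converges uniformly, almost surely, to a constant with law π.*

(ii) *For every sequence of update functions and all x ≠ x′, almost surely*

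$$\liminf_{n\to\infty} n^{-1}\log|\Phi_n(x)-\Phi_n(x')|\ge\min(\lambda,0).$$

(iii) *If λ > 0, all the conditions of Theorem 3.4 fail.*

Distinct paths of a separated chain never meet. To obtain exact coalescence we add a little noise. Let Π be the nearest-point projection onto M. A step of the kernel $P_\sigma$ consists of a step of P, followed by

$$y\mapsto\Pi(y+\sigma\zeta),\qquad \zeta\text{ uniform on }[-\tfrac12,\tfrac12]^N. \tag{9}$$

We always take σ small enough for Π to be smooth where it is used. The move (9) has length at most β = σ√N. For σ > 0, sufficiently small balls satisfy a one-step minorization, as required in [5].

**THEOREM 4.2.** *Let t(σ) be the infimum of either E T or E ν for $P_\sigma$, taken either over all schemes or over homogeneous schemes. As σ ↓ 0:*

(i) *if λ < 0, then t(σ) ∼ log(1/σ)/|λ|;*

(ii) *if λ = 0, then t(σ)/log(1/σ) → ∞;*

(iii) *if λ > 0, there is c > 0 such that t(σ) ≥ σ⁻ᶜ for all small σ.*

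We prove the two theorems together, allowing σ = 0.

### 4.2. *The linearized chain.*

For a P-chain write zₖ = (Xₖ, Xₖ₊₁). A *variation* is an adapted sequence $V_k\in T_{X_k}M$ with |V₀| = 1 and $(V_k,V_{k+1})\in T_{z_k}Z$. A *connection* is a family of linear maps $L_z:T_xM\to T_yM$ such that $(v,L_zv)\in T_zZ$ for all v.

**LEMMA 4.3.** *If γ < λ, there are n and s ∈ (0, α/4] such that every variation satisfies*

$$\mathsf E|V_n|^{-s}\le e^{-s(\gamma n+1/2)}.$$

PROOF. By (6) and (7), the Vₖ are almost surely nonzero. Put

$$\omega_k=\log|\langle a_{z_k},V_k\rangle|-h(X_k,V_k).$$

These are martingale differences, and (7) bounds E[exp(α|ωₖ|/2) | ℱₖ] by a constant. From (6) and the definition of g,

$$h(X_{k+1},V_{k+1})\ge h(X_k,V_k)+\omega_k+g(z_k).$$

Hence

$$\log|V_n|\ge S:=\sum_{k<n}\big(\omega_k+g(z_k)\big)-C.$$

Uniform ergodicity gives E S ≥ λn − C. Fix n so large that this is at least γn + 1. Since E exp(α|S|/2) is bounded uniformly over all variations, we have $\mathsf Ee^{-sS}\le1-s(\gamma n+1)+Cs^2$ for s ≤ α/4. Now take s small. □

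**LEMMA 4.4.** *If γ > λ, there is a smooth connection L such that, for arbitrarily large n and some s = s(n) ∈ (0, 1/2],*

$$\sup_x\mathsf E_x\|L_{z_{n-1}}\cdots L_{z_0}\|^s<e^{\gamma ns}. \tag{10}$$

PROOF. Let 0 < η < γ − λ. Choose a bounded measurable v(z) with $\langle b_z,v(z)\rangle=1$ and h(y, v(z)) ≤ g(z) + η. This can be done from a countable dense family of measurable sections, since h is continuous. Then $L_zu=-\langle a_z,u\rangle v(z)$ is a bounded measurable connection, and

$$\log\|L_{z_{k-1}}\cdots L_{z_0}\|\le C+\sum_{j=1}^{k-1}\log|\langle a_{z_j},v(z_{j-1})\rangle|.$$

The stationary mean of the right side is at most C + (k − 1)(λ + η). So for some k and some ε > 0,

$$\mathsf E_\pi\log\big(\varepsilon+\|L_{z_{k-1}}\cdots L_{z_0}\|\big)<\gamma k. \tag{11}$$

The connections are exactly the sums of the smooth connection $u\mapsto-\langle a_z,u\rangle b_z/|b_z|^2$ and a section of the vector bundle $\operatorname{Hom}(T_xM,T_yZ_x)$ over Z. A bounded measurable section is a bounded limit of smooth sections, almost everywhere for π(dx)P(x,dy). We may therefore take L smooth in (11).

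Let S be the sum of the logarithms in (11) over j consecutive blocks of length k. It is bounded, and it dominates the logarithm of the norm of the whole product. By uniform ergodicity, supₓ EₓS ≤ γjk − 1 for all large j. Expanding $\mathsf E_xe^{sS}$ at s = 0 gives (10) with n = jk. □

### 4.3. *Bounds valid for every coupling.*

For a co-adapted pair of $P_\sigma$-chains, put δₖ = |Xₖ − X′ₖ| and Δₖ = δₖ + 2β. We study negative moments of Δₖ, as Baxendale and Stroock [1] did for the two-point motion of a fixed flow. Here the estimates must be uniform over all couplings.

Using extra independent randomness at each step, adjoin the positions Yₖ₊₁ and Y′ₖ₊₁ occupied just before the move (9). Given ℱₖ, they have laws P(Xₖ,·) and P(X′ₖ,·). Whenever Δₖ > 0,

$$\mathsf E\big[(\Delta_{k+1}/\Delta_k)^{-s}\mid\mathscr F_k\big]\le C_1,\qquad 0<s\le\alpha/2, \tag{12}$$

for a constant C₁ ≥ 1. Indeed, if δₖ < 2β then Δₖ₊₁ ≥ Δₖ/2. Otherwise Δₖ ≤ 2δₖ and $\Delta_{k+1}\ge\operatorname{dist}(Y_{k+1},Z_{X'_k})$, so (5) applies.

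**PROPOSITION 4.5.** *If γ < λ, there are n, s > 0, C and H such that every co-adapted pair of $P_\sigma$-chains with deterministic starting points and δ₀ > Hσ satisfies*

$$\mathsf E\Delta_n^{-s}\le e^{-\gamma ns}\Delta_0^{-s}+C. \tag{13}$$

PROOF. Take n and s from Lemma 4.3, and write ρ = Δₙ/Δ₀. When δ₀ is bounded below, (12) gives (13). It therefore suffices to show that

$$\limsup\mathsf E\rho^{-s}\le e^{-s(\gamma n+1/2)} \tag{14}$$

along every sequence of pairs with δ₀ → 0 and σ/δ₀ → 0.

Adjoin a P-chain X̃ with X̃₀ = X₀, as follows. At each step, draw X̃ₖ₊₁ given Xₖ₊₁ from a measurably chosen optimal transport coupling of $P_\sigma(X_k,\cdot)$ and P(X̃ₖ,·). Since P is weakly continuous and M is compact, there are numbers η → 0 along our sequence such that

$$\mathsf P\big(\max_{k\le n}|X_k-\tilde X_k|>\eta\big)\to0.$$

Put Dₖ = (X′ₖ − Xₖ)/δ₀ and z̃ₖ = (X̃ₖ, X̃ₖ₊₁). Let V₀ be the unit tangent vector at X₀ nearest to D₀. Let Vₖ₊₁ be the point nearest to Dₖ₊₁ in the affine space $\{w:(V_k,w)\in T_{\tilde z_k}Z\}$. Then V is a variation of X̃.

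Fix R > 1, and consider the event that Δₖ ≤ RΔ₀ and |Xₖ − X̃ₖ| ≤ η for all k ≤ n. On this event, the points (Xₖ, Yₖ₊₁) and (X′ₖ, Y′ₖ₊₁) of Z are at distance O(δ₀) from each other and o(1) from z̃ₖ. Since Z is smooth and β/δ₀ → 0, the vector (Dₖ, Dₖ₊₁) is within o(1) of $T_{\tilde z_k}Z$. By (6),

$$|V_{k+1}-D_{k+1}|\le b_0^{-1}|V_k-D_k|+o(1).$$

Also |V₀ − D₀| = o(1). Thus |Vₙ| ≤ ρ + o(1), uniformly on the event. If in addition ρ ≥ 1/R, then ρ⁻ˢ ≤ (1 + o(1))|Vₙ|⁻ˢ.

Three other contributions to E ρ⁻ˢ remain.

- The event ρ < 1/R contributes at most R⁻ˢ E ρ⁻²ˢ ≤ C₁ⁿR⁻ˢ.
- The event that Δₖ > RΔ₀ for some k ≤ n contributes at most C₁ⁿR⁻ˢ, by applying (12) from the first such k.
- The event that ρ ≥ 1/R and some |Xₖ − X̃ₖ| exceeds η contributes o(1).

Now apply Lemma 4.3 and let R → ∞ to obtain (14). □

PROOF OF THEOREM 4.1(ii) AND (iii). Take σ = 0. Let γ′ < γ < min(λ, 0). Iterating (13), and using (12) for the remaining steps, gives $\mathsf E\delta_m^{-s}\le Ce^{-\gamma sm}$ for every pair started at (x, x′). Hence

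$$\mathsf P\big(|\Phi_m(x)-\Phi_m(x')|\le e^{\gamma'm}\big)\le Ce^{(\gamma'-\gamma)sm}.$$

The Borel–Cantelli lemma gives (ii).

If λ > 0, take 0 < γ < λ. The same iteration gives E[δₘ⁻ˢ | ℱ₀] ≤ C(1 + δ₀⁻ˢ) for all m. Therefore

$$\mathsf P(\delta_m\le t)\le\mathsf P(\delta_0\le u)+Ct^s(1+u^{-s}).$$

Suppose that X₀ and X′₀ are independent with law π. Since π is nonatomic, we can choose u and then t to make the right side at most 1/2. These choices do not depend on m or on the coupling, so (C) fails. □

PROOF OF THE LOWER BOUNDS IN THEOREM 4.2. Fix γ < λ, and take a pair with δ₀ > u > Hσ. Put

$$\tau=\min\{j:\delta_{jn}\le H\sigma\},\qquad e_j=\mathsf E[\Delta_{jn}^{-s};\tau\ge j].$$

By (13), $e_{j+1}\le e^{-\gamma ns}e_j+C$. Also P(τ = j) ≤ Cσˢeⱼ. Thus the probability that the paths agree at time kn is at most

$$C_u\sigma^se^{|\gamma|skn}\quad\text{if }\gamma<0,\qquad\qquad C_u\sigma^sk\quad\text{if }\gamma>0. \tag{15}$$

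If ν ≤ kn, the paths started from x₀ at times −kn and −kn − 1 agree at time zero. At time −kn their distance is at most u with probability at most P(x₀, {y: |y − x₀| ≤ 2u}), provided that β ≤ u. This probability tends to zero with u.

Suppose that γ < min(λ, 0) and 0 < η < 1. Letting σ → 0 and then u → 0 in (15), we see that

$$\mathsf P\big(\nu\le(1-\eta)|\gamma|^{-1}\log(1/\sigma)\big)\to0,$$

uniformly over all schemes. This proves (ii) and the lower bound in (i).

If λ > 0, take γ > 0. In the same way $\mathsf P(\nu\le\sigma^{-s/2})\to0$, which proves (iii). □

### 4.4. *Constructing a nearly optimal update function.*

Suppose that λ < γ < 0. Fix L, n and s as in Lemma 4.4, with n so large that (1) holds for Pⁿ.

For c and x in M within a small distance r₀ of each other, lift the minimal geodesic from c to x to Z by solving $\dot y=L_{x,y}\dot x$. This gives a diffeomorphism $\tau_{c,x}:Z_c\to Z_x$, smooth in all its arguments. The derivative of $\tau_{c,x}(y)$ in x, at x = c, is $L_{c,y}$.

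Let w(c,y,x) be the density, with respect to P(c,dy), of the pullback of P(x,·) under $\tau_{c,x}$. It is smooth and equals one when x = c. Reduce r₀ so that 1/2 ≤ w ≤ 2.

For r < r₀/2, let χᵣ be a Lipschitz function with values in [0,1], equal to one on [0, r/2] and to zero on [r, ∞). We patch the local maps together by rejection sampling with shared proposals, in the manner of Kleinberg and Tardos [13].

**PATCHING ALGORITHM.**

1. *Draw independent triples (cᵢ, yᵢ, Uᵢ), i ≥ 1. Here cᵢ is uniform on M, yᵢ ∼ P(cᵢ,·), and Uᵢ is independently uniform on [0,2].*
2. *For each x, let I(x) be the first i with Uᵢ < χᵣ(|x − cᵢ|) w(cᵢ, yᵢ, x).*
3. *Put* $F_r(x)=\tau_{c_{I(x)},x}(y_{I(x)})$.

Conditionally on the accepted center, Fᵣ(x) has law P(x,·). So Fᵣ is an update function.

Say that a set A is *cut* if I is not constant on A. Let A have diameter ρ, and let x ∈ A. If A is cut, then for some i ≤ I(x) the variable Uᵢ lies between the acceptance thresholds at two points of A. These thresholds are Lipschitz in the state, and E I(x) is bounded in x. Hence

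$$\mathsf P(A\text{ is cut})\le C_r\rho. \tag{16}$$

If A is not cut, Fᵣ agrees on A with a smooth map defined within distance r₀/2 of x. The first two derivatives of this map are bounded independently of r, and its derivative at x is within Cr of $L_{x,F_r(x)}$.

We implement (9) in two ways. The map B uses the same ζ for all y. The map B′ sends y to Π(y*), where y* is the point of the shifted lattice σ(ℤᴺ + ζ) in y + σ[−1/2, 1/2)ᴺ. This is Wilson's multishift coupler [21]. It is constant on a set of diameter ρ with probability at least 1 − Nρ/σ, and it increases diameters by at most 2β. When σ = 0, both maps are the identity.

It follows that each of the maps G = Fᵣ, B, B′ satisfies

$$\mathsf E(\operatorname{diam}G(A))^s\le K(\operatorname{diam}A)^s \tag{17}$$

for all A. The constant K may depend on r, but not on σ.

Our update function f for $P_\sigma$ is B∘Fᵣ with probability 1 − p, and $B'\circ F_{r'}$ with probability p. Write f⁽ⁿ⁾ for the composition of n independent copies.

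**PROPOSITION 4.6.** *There are positive r, r′, p, ρ⁎, p₁ and c₁ such that, for all sufficiently small σ ≥ 0:*

(a) *if diam A ≤ ρ⁎, then* $\mathsf E(\operatorname{diam}f^{(n)}(A))^s\le e^{\gamma ns}(\operatorname{diam}A)^s$;

(b) *P(diam f⁽ⁿ⁾(M) ≤ ρ⁎/2) ≥ p₁;*

(c) *if diam A ≤ c₁σ, then f is constant on A with probability at least p/2.*

PROOF. First compose n copies of B∘Fᵣ. Let A have small diameter ρ, and follow a point X₀ = x of A, with intermediate positions Yₖ. By (16), a cut occurs at some step with probability at most Cᵣρ. If there is no cut, Taylor's theorem bounds the final diameter by

$$\big(\|L_{X_{n-1},Y_n}\cdots L_{X_0,Y_1}\|+C(r+\sigma+\rho)\big)\rho.$$

Here L is extended by zero on the normal spaces of M, and C does not depend on r. Thus the sth moment of the final diameter, divided by ρˢ, is at most

$$\mathsf E_x\|L_{X_{n-1},Y_n}\cdots L_{X_0,Y_1}\|^s+C(r+\sigma+\rho)^s+C_r\rho^{1-s}. \tag{18}$$

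The first term is jointly continuous in (x, σ), by weak continuity of the kernels. By (10), we can choose r and then ρ⁎ so that (18) is bounded by a constant smaller than $e^{\gamma ns}$, for all x, all ρ ≤ ρ⁎ and all small σ.

Next we choose r′. The endpoints of the n-step paths in Z from x form a compact set which carries Pⁿ(x,·). By (1), all these sets contain a fixed point y⁎ of the support of φ. Put Aₙ = {y⁎}, and let Aⱼ be the set of x for which Zₓ meets Aⱼ₊₁. Then A₀ = M.

Put tₙ = ρ⁎/4, and let Oⱼ denote the tⱼ-neighborhood of Aⱼ in M. Working backward, choose tⱼ > 0 so that the fiber over every point of Oⱼ comes within tⱼ₊₁/2 of Aⱼ₊₁. This is possible because the fibers vary continuously.

Cover Oⱼ by finitely many balls of radius r′/4, with centers c′ᵢ in Oⱼ. Choose y′ᵢ in the fiber over c′ᵢ, within tⱼ₊₁/2 of Aⱼ₊₁. The law of a proposal (cᵢ, yᵢ) has support Z. So, with positive probability, each of the first proposals lies within r′/4 of the corresponding (c′ᵢ, y′ᵢ) and has Uᵢ < 1/2.

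On this event every x ∈ Oⱼ accepts one of these proposals, and $F_{r'}(x)$ is within Cr′ of some y′ᵢ. For r′ and σ small, $B'\circ F_{r'}$ therefore maps Oⱼ into Oⱼ₊₁, with a probability bounded below independently of σ. Doing this for j = 0, …, n − 1 proves (b), for any p > 0.

By (17), the outcomes in which the second branch of f is used contribute at most npK²ⁿρˢ to the moment in (a). Choosing p small now gives (a).

For (c), take c₁ small. With probability at least 1/2, the map $F_{r'}$ does not cut A, and B′ is constant on the resulting set of diameter at most Cc₁σ. □

PROOF OF THEOREM 4.1(i) AND THE UPPER BOUND IN THEOREM 4.2(i). Let ρₖ be the diameter of the image of M after kn forward steps. By (a) and (b), the variables Wₖ = min(ρₖ, ρ⁎)ˢ satisfy E Wₖ₊₁ ≤ θ E Wₖ, where

$$\theta=\max\{e^{\gamma ns},\,1-p_1(1-2^{-s})\}<1.$$

Hence P(ρₖ > ρ⁎) ≤ θᵏ. For j < k, apply (a) repeatedly on the event that ρᵢ ≤ ρ⁎ for j ≤ i < k. This gives

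$$\mathsf P(\rho_k>t)\le\frac{\theta^j}{1-\theta}+(\rho_*/t)^se^{\gamma ns(k-j)}.$$

Let γ < γ′ < 0, and take j to be a sufficiently small fixed fraction of k. We obtain, uniformly in small σ,

$$\mathsf P(\rho_k>e^{\gamma'nk})\le Ce^{-ck}. \tag{19}$$

Forward and backward compositions have the same law, and the sets Φₘ(M) decrease with m. Since γ and γ′ may be taken arbitrarily close to λ, the estimate in Theorem 4.1(i) follows. The limit exists by the Borel–Cantelli lemma, and it has law π because Φₘ(x) ∼ Pᵐ(x,·).

For σ > 0, let k₀ be the first k with $e^{\gamma'nk}\le c_1\sigma$. By (c) and (19), for k ≥ k₀,

$$\mathsf P(T>(k+1)n)\le(1-p/2)\,\mathsf P(T>kn)+Ce^{-ck}.$$

Summing gives E T ≤ nk₀ + C ≤ |γ′|⁻¹ log(1/σ) + C. Finally let γ′ approach λ. □

## 5. Reversible chains and a model on the torus.

We first give conditions that make the results of Section 4 easy to apply.

**PROPOSITION 5.1.** *Let P be a hypersurface kernel for which M and Z are real analytic and the fibers are connected. Suppose that distinct points have distinct fibers. Suppose also that, for every x and every nonzero v ∈ TₓM, the function $\langle a_{x,\cdot},v\rangle$ does not vanish identically on Zₓ. Then P is separated.*

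PROOF. Write x′ = expₓ(τu) along a minimal geodesic, with |u| = 1 and τ ≥ 0. The set of all such (x, u, τ, y) with y ∈ Zₓ is compact. It is therefore enough to prove the bound (5) in a neighborhood of each of its points. This is trivial near a point with $y\notin Z_{x'}$.

At any other point, take an analytic defining function G for Z near (x′, y), and put

$$\psi=G(\exp_x(\tau u),y)/\tau.$$

This extends smoothly to τ = 0, where it is a nonzero multiple of $\langle a_{x,y},u\rangle$. Locally,

$$|\psi|\le C\operatorname{dist}(y,Z_{x'})/|x-x'|.$$

At the given values of (x, u, τ), the function ψ is analytic in y ∈ Zₓ. By our hypotheses and analytic continuation, it vanishes on no open set. Hence, in a chart on the fiber, some directional derivative of finite order k is nonzero at y. This derivative stays bounded away from zero for nearby points and parameters.

If k = 0 there is nothing more to prove. Otherwise we use the classical sublevel estimate (see [3]): if |ψ⁽ᵏ⁾| ≥ 1 on an interval, then {|ψ| ≤ t} has length at most $C_kt^{1/k}$. Fubini's theorem completes the proof. □

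**PROPOSITION 5.2.** *If a separated, uniformly ergodic hypersurface kernel is reversible and π has full support, then λ < 0.*

PROOF. The measure π(dx)P(x,dy) is symmetric and has support Z. So Z is symmetric, and $b_{w,x}=\pm a_{x,w}$. In the stationary chain, given X₀ = x, the variable X₋₁ has law P(x,·). For every unit v ∈ TₓM,

$$g(X_{-1},x)\le h(x,v)-\log|\langle b_{X_{-1},x},v\rangle|,$$

and the right side has conditional mean zero.

Suppose that the left side also had conditional mean zero. Then, almost surely, equality would hold for a countable dense set of unit vectors v. Since g and h are bounded, |⟨b, v⟩| would be bounded away from zero on the unit sphere. This is impossible in dimension at least two. □

We now let M = ℂ/ℤ[i], embedded isometrically and analytically in ℝ⁴. Fix an integer k ≥ 1, and put

$$\mu=k+i,\qquad r=\tfrac1{10},\qquad\varepsilon=\tfrac1{100},\qquad\chi(x)=e^{2\pi i\operatorname{Re}x}.$$

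For independent uniform angles Θₙ, consider the chain

$$X_{n+1}=F(X_n,\Theta_n),\qquad F(x,\theta)=\mu x+r\big(e^{i\theta}+\varepsilon\chi(x)e^{-i\theta}\big). \tag{20}$$

It jumps from x to a point on a small, nearly circular ellipse centered at μx.

**THEOREM 5.3.** *The chain (20) has a separated, uniformly ergodic hypersurface kernel, and*

$$\Big|\lambda-\log\frac{\sqrt{k^2+1}}2\Big|<0.05.$$

*Thus λ < 0 for k = 1, and λ > 0 for k ≥ 2. Moreover, for each k the kernels $P_\sigma$ satisfy one common minorization of the form (1), for all small σ ≥ 0.*

PROOF. A normal to the ellipse is $\mathbf n=e^{i\theta}-\varepsilon\chi(x)e^{-i\theta}$. A pair (v, w) is tangent to Z exactly when

$$\langle w,\mathbf n\rangle=\langle\partial_xF\,v,\mathbf n\rangle=\operatorname{Re}\big(c_1e^{-i\theta}+c_2e^{-2i\theta}\big), \tag{21}$$

where

$$c_1=\mu v-\varepsilon\chi(x)\overline{\mu v},\qquad c_2=2\pi i\,r\varepsilon\chi(x)\operatorname{Re}v.$$

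In particular c₁ ≠ 0 when v ≠ 0.

The ellipse determines μx and χ(x), and these determine x. For if Re x is an integer and μx ∈ ℤ[i], then Im x = k Re x − Re(μx) is also an integer. Proposition 5.1 now gives separation.

By (21), for each x the two-step map (θ₀, θ₁) ↦ X₂ has a regular point. By the inverse function theorem and compactness, the images of its regular points contain a ball whose radius does not depend on x. The map F(·, 0) expands all tangent vectors by a factor of at least 1.4, so a fixed iterate of it sends every such ball onto M.

Hence there is m such that, for every x, the map (θ₀, …, θₘ₋₁) ↦ Xₘ has a regular point with value zero. Changing x slightly, or inserting the moves (9) with σ small and the ζ's fixed, perturbs this map only slightly in C¹. So the law of Xₘ dominates a multiple of area on a neighborhood of zero, locally uniformly in x and uniformly in small σ. Compactness gives the common minorization, and with it uniform ergodicity.

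It remains to estimate λ. Rescaling the normal to Z by a positive continuous function leaves (8) unchanged, since the two resulting terms cancel by stationarity. We may therefore use the normalization in (21). By Jensen's formula, $2e^{h(x,v)}$ is then the Mahler measure 𝔪 of the polynomial

$$c_2w^4+c_1w^3+\bar c_1w+\bar c_2.$$

That is, 𝔪 is the modulus of the leading coefficient times the product of the moduli of the roots outside the unit disc.

If c₂ = 0, then 𝔪 = |c₁|. Otherwise, note that the function in (21) has mean zero, so at least two roots lie on the unit circle. The product of the moduli of all four roots is one. Thus three roots have modulus at most one, and the fourth, w₄, has modulus at least one. It follows that 𝔪 = |c₂w₄|. Since the roots sum to −c₁/c₂, we get

$$\big|\mathfrak m-|c_1|\big|\le3|c_2|.$$

In both cases, 𝔪/(|μ||v|) differs from one by at most ε + 6πrε < 0.03.

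The shortest vector v with ⟨v, **n**⟩ = 1 has length between 1/1.01 and 1/0.99. Hence, everywhere on Z,

$$\frac{0.97}{1.01}\le\frac{2e^{g}}{|\mu|}\le\frac{1.03}{0.99},$$

and the estimate for λ follows. □

For k = 2, therefore, the analytic chain (20) is uniformly ergodic, and yet its filtration is not standard. No sequence of one-step update functions makes its backward iterates converge, even in probability and from a single starting point. Its perturbations $P_\sigma$ have one-step small sets and uniformly bounded mixing times, but every backward coupling of them takes expected time at least σ⁻ᶜ. Passing to a power of the kernel, as in [9], thus cannot be avoided in general.

Finally, we note the limits of these results. Theorem 3.4 does not cover kernels with atoms, and we do not know whether its update functions can always be taken homogeneous. At λ = 0 we have excluded exponential convergence, but not convergence itself. Our times count steps of the chain, and do not include the work of constructing the maps or detecting coalescence.
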